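\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,algorithmic}
\usepackage[margin=1in]{geometry}
\def\epsilon{\varepsilon}
\def\phi{\varphi}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}{\noindent{\sc Proof:}}{$\Box$\medskip}
\DeclareMathOperator\E{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{Rewinding Triadic Closure: Overlapping Communities\\ from One Snapshot of a Network with Known Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a social network, ties form and decay at rates that depend on the number of mutual friends. This process makes edges dependent and wears down the boundaries of communities. Arora, Ge, Sachdeva and Schoenebeck gave algorithms for overlapping communities in a static network, and asked whether efficient detection remains possible once friends of friends become friends.

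We show that the process can be run backward from a single snapshot. The initial graph is arbitrary, with degrees at most $\Delta$. We assume that the rates are known polynomials in the number of mutual friends, and that the elapsed time and bounds on the intermediate degrees are known. These determine a {\em turnover} $\tau$. In polynomial time we estimate the number of original ties from every node to any fixed set $S$, with error $e^{O(\tau)}\sqrt{|S|}$ up to logarithmic factors.

As a consequence, all original communities of size $\Omega(\Delta)$ with a constant density gap can be listed {\em exactly} in polynomial time, provided $\Delta\ge e^{O(\tau)}\mathrm{polylog}(n)$ and the number of updates is polynomial. This permits turnover of order $\log\Delta$, which is the right order: a constant factor more can make recovery impossible.

We also treat the two-step model from the original question, where each pair at distance two is joined with any constant probability $q<1$. Communities of the same kind that have diameter two can be listed in polynomial time once $\Delta$ exceeds a constant times $\log n$. With distance three in place of two, the problem is as hard as planted clique.
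\end{abstract}

\section{Introduction}

{\em Triadic closure}, the tendency of two people with a mutual friend to become friends, is a basic mechanism in the sociology of networks~\cite{Granovetter}. Longitudinal data show that a new tie becomes more likely as the number of mutual acquaintances grows~\cite{KW}, and that ties embedded among mutual contacts decay more slowly~\cite{Burt}. The network that we get to observe is therefore not the one that the communities created.

Arora, Ge, Sachdeva and Schoenebeck~\cite{AGSS} showed that overlapping communities can be found efficiently under local assumptions. Two of these do most of the work. There is a {\em gap} between the attachment of members and of outsiders to a community, and communities account for a constant {\em share} of each node's ties. Their paper ends by observing that its model is static. It proposes a two-step model, in which a graph satisfying the assumptions undergoes a round of random closure, and leaves efficient community detection in such dynamic models as an open problem.

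\paragraph{What closure does to communities.} Closure undermines both assumptions. If two communities overlap substantially, it fills in the pairs between them, and the gap shrinks exponentially with time. If they overlap slightly, one round can raise degrees from $\Delta$ to order $\Delta^2$, and the share of community ties vanishes. Under repeated closure the new ties are not independent noise either. They depend on the communities and on one another, and they go on to create further ties.

\paragraph{This paper.} We reduce the dynamic problem to the static one by undoing the dynamics. There is no generative model for the initial graph, which may be chosen by an adversary and may have degrees much smaller than $n$. We do not recover individual original ties. We recover, for every node, the number of its original ties into a set, and this is the quantity in which the gap is defined. The reconstruction has a socio-centric phase, which rewinds the whole network approximately, and an ego-centric phase, which uses the result to rewind the ties of one node at a time.

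\subsection{Formal Assumptions and Statement of Results}
\label{sec:assumptions}

Graphs have a node set $V$ of size $n\ge3$ and are identified with their adjacency matrices. For a matrix $P$ we write $P(v,S)=\sum_{u\in S}P(v,u)$. The network passes through states $G_0,\dots,G_N$, where $G_0$ is arbitrary and $N\geq 1$. The algorithm sees only $G_N$. Let $h=1/\binom n2$.

\medskip
\noindent{\bf Assumption 1)} {\em Ties form and decay according to the number of mutual friends.}

Each step picks a uniformly random pair. Suppose it has $m$ common neighbors. If it is a non-edge, it becomes an edge with probability $\phi(m)$. If it is an edge, it is deleted with probability $\psi(m)$. Here $\phi(m)=\sum_ja_jm^j$ and $\psi(m)=\sum_jb_jm^j$ are polynomials with values in $[0,1]$ at $m=0,\dots,n-2$.

{\em Pure triadic closure} is the case $\phi(m)=m/n$, $\psi=0$. A constant term in $\phi$ adds chance encounters, and a constant $\psi$ adds decay. These are the three mechanisms in the model of Grindrod, Higham and Parsons~\cite{GHP}.

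\medskip
\noindent{\bf Assumption 2)} {\em The turnover is at most $\tau$, where $\tau\geq1$.}

There are fixed numbers $1\le\Delta=D_0\le D_1\le\dots\le D_N\le e^\tau\Delta$ such that $G_i$ has maximum degree at most $D_i$, and
\[
h\sum_{i<N}\kappa_i\le\tau,\qquad\text{where}\qquad
\kappa_i=\frac{|a_0|n}{D_i}+\sum_{j\ge0}(j+1)(|a_j|+|b_j|)D_i^j .
\]

Roughly, $\tau$ counts how many times the busiest node can replace its ties. For example, if $\phi(m)=m/n$, $\psi=\Delta/n$ and $D_i=\Delta$, then $\tau=3hN\Delta/n$, and an original tie lasts until the snapshot with probability about $e^{-\tau/3}$.

The algorithm is given $\phi,\psi,N,\tau$ and the $D_i$. That the degrees obey their bounds is a random event. ``Except with probability $x$'' will mean that the probability that the bounds hold and the conclusion fails is at most $x$. For pure closure, Corollary~\ref{cor:pure} proves such bounds instead of assuming them.

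\medskip
\noindent{\bf Assumption 3)} {\em Communities have a gap and a constant share in $G_0$.}

Let $0<\epsilon\le\theta\le1-\epsilon$. A set $C$ of size $k$ is a {\em $(\theta,\epsilon)$-community} of a matrix $P$ if
\[
P(v,C)\ge(\theta+\epsilon)k\ \text{ for }v\in C,\qquad P(v,C)\le(\theta-\epsilon)k\ \text{ for }v\notin C .
\]
We call this the $(\theta,\epsilon)$-condition at $v$. We look for all $(\theta,\epsilon)$-communities of $G_0$ of size $k\ge\gamma\Delta$, where $\theta,\epsilon$ and $\gamma\in(0,1)$ are known constants. Overlaps and ambient edges are unrestricted. With high probability, the communities in the dense, similar-size models of~\cite{AGSS} with constant parameters are of this kind. No gap is required in $G_N$.

\medskip
In the informal statements we take $N=\mathrm{poly}(n)$.

\medskip
\noindent{\bf Informal Theorem 1} (See Theorems~\ref{thm:spectral} and~\ref{thm:ego}) {\em Under Assumptions 1 and 2, a polynomial time algorithm estimates every past state $G_i$ to within $e^{O(\tau)}\sqrt\Delta\log n$ in spectral norm. For every node $v$ and any fixed set $S$, it also estimates $G_0(v,S)$ to within $e^{O(\tau)}\sqrt{|S|}\log^2n$. Both bounds hold with high probability.}

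\medskip
Thus at bounded turnover the damage done by the whole dependent process is, up to logarithms, that of $|S|$ independent coin flips.

\medskip
\noindent{\bf Informal Theorem 2} (See Theorems~\ref{thm:comm} and~\ref{thm:lost}) {\em Under Assumptions 1--3, if $\Delta\ge c_1e^{c\tau}\log^6n$, then with high probability a polynomial time algorithm lists all the communities of $G_0$ exactly. Every set that it lists is a community of $G_0$ with at least half the gap. At turnover $18\ln\Delta$, recovery can be impossible.}

\medskip
Here and below, $c$ is a sufficiently large absolute constant, and $c_1$ is a sufficiently large constant depending on $\gamma$ and $\epsilon$ (and on $q$ where it appears).

The two-step model of~\cite{AGSS} is not an instance of Assumption 1. Its closure probability does not depend on the number of mutual friends, and degrees may be squared at once. It needs a separate algorithm.

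\medskip
\noindent{\bf Informal Theorem 3} (See Theorems~\ref{thm:twostep} and~\ref{thm:three}) {\em Suppose each pair at distance two in $G_0$ is joined with a known constant probability $q<1$, and $\Delta\ge c_1\log n$. Then with high probability a polynomial time algorithm outputs a list that contains every community of Assumption 3 that has diameter at most two. The same task for pairs at distance up to three is as hard as planted clique.}

\paragraph{Paper Organization.} Section~\ref{sec:evolving} rewinds the dynamics and recovers the communities. Section~\ref{sec:twostep} treats the two-step model. Section~\ref{sec:relax} examines how far the assumptions can be relaxed, and contains both lower bounds. Section~\ref{sec:sparse} gives approximate recovery for sparse communities.

\subsection{Related Work}

In static graphs, communities with a gap were studied in~\cite{AGSS} and by Balcan et al.~\cite{BBBCT}. Our algorithms borrow their device of enumerating a small sample of members and thresholding. Without a share assumption the static problem needs quasi-polynomial time under the Exponential Time Hypothesis, as Rubinstein~\cite{Rubinstein} showed.

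The closest work on dynamics is that of Garbe, Hladk\'y, \v Sileikis and Skerman~\cite{GHSS}. They prove that a broad class of local random processes on graphs follows a differential equation on graphons. That description is in the cut norm and is accurate to $o(n^2)$ edges. It therefore does not resolve graphs of degree $o(n)$ or the ties of an individual node, and exact recovery of communities requires both. We also use the differential equation method, with different norms and in the reverse direction.

Network deconvolution~\cite{FMMK} removes indirect ties by inverting the series $A+A^2+\cdots$. This can be viewed as a noiseless form of closure in which pairs never saturate. Peixoto~\cite{Peixoto} separates closure from community structure by Bayesian inference in a block model. Talukdar~\cite{Talukdar} studies local limits of triadic closures of sparse random graphs. Inference from one snapshot has also been studied for networks that grow by adding nodes~\cite{BDL,WX}.

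Section~\ref{sec:twostep} uses two ideas from the planted clique literature. Guessing a few members to shrink the noise is due to Alon, Krivelevich and Sudakov~\cite{AKS}. Using a semidefinite program to tolerate missing background edges is due to Feige and Krauthgamer~\cite{FK}.

\section{When the Network Keeps Evolving}
\label{sec:evolving}

Assumptions 1 and 2 are in force throughout this section. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, and $\circ$ is the entrywise product. Square brackets, as in $\phi[M]$, apply a polynomial to each entry. We write $x\lesssim y$ for $x\le e^{O(\tau)}y$, with an absolute constant in the exponent. Fix any $L\ge\ln(nN)$.

Let $\K(D)$ be the set of symmetric matrices with zero diagonal, entries in $[0,1]$ and row sums at most $D$. Such a matrix has norm at most $D$, and its rows have norm at most $\sqrt D$. Let $O$ be the adjacency matrix of the complete graph and $\chi=\phi+\psi$. Assumption 1 says that
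\begin{equation}\label{eq:drift}
G_{i+1}=G_i+hF(G_i)+\xi_i,\qquad F(X)=O\circ\phi[X^2]-X\circ\chi[X^2],
\end{equation}
where $\xi_i$ has mean zero given the past. In all martingale estimates we replace $\xi_i$ by zero from the first index $i$ at which the degree bound fails. This changes nothing on the event that the bounds hold.

The definition of $\kappa_i$ gives three facts.
\begin{itemize}
\item[(a)] On $[0,D_i]$, the polynomials $\phi,\psi,\chi$ are bounded by $\kappa_i$ in absolute value and are $(\kappa_i/D_i)$-Lipschitz.
\item[(b)] If $G_i\in\K(D_i)$, a given pair changes in step $i$ with probability at most $h\kappa_i$.
\item[(c)] If $G_i\in\K(D_i)$, some pair at a given node $v$ changes with probability at most $hD_i\kappa_i$. This uses $\sum_uG_i^2(v,u)^j\le D_i^{j+1}$ for $j\ge1$.
\end{itemize}

We need two standard tools.

\medskip
\noindent{\bf Martingale bound} (Pinelis~\cite{Pinelis}, Tropp~\cite{Tropp}). Let $X_j$ be martingale differences with $\|X_j\|\le\rho$, and let $\E_j$ be expectation given the past. Suppose that, almost surely, either the $X_j$ lie in a Hilbert space and $\sum_j\E_j\|X_j\|^2\le\sigma^2$, or they are symmetric $n\times n$ matrices and $\|\sum_j\E_jX_j^2\|\le\sigma^2$. Then for $x\ge\ln n$, with probability at least $1-e^{-x}$, all partial sums have norm $O(\sigma\sqrt x+\rho x)$.

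\medskip
\noindent{\bf Gr\"onwall's inequality.} If $a,\lambda_j\ge0$ and $x_i\le a+\sum_{j=i}^{N-1}\lambda_jx_{j+1}$ for all $i\le N$, then $x_i\le a\exp(\sum_j\lambda_j)$. This follows by downward induction.

\subsection{Warmup: Rewinding the Whole Network}

\begin{theorem}\label{thm:spectral}
{\sc Network-Rewind} runs in time polynomial in $n$, $N$ and the description length of the parameters. Except with probability $e^{-2L}$, its outputs $Y_i\in\K(D_i)$ satisfy $\|Y_i-G_i\|\lesssim L\sqrt\Delta$ for all $i<N$.
\end{theorem}

The idea is to subtract the drift one step at a time. The noise in~\eqref{eq:drift} is large entry by entry but small in spectral norm, so we need the drift to be Lipschitz in that norm. This holds despite the entrywise products in $F$, with a constant that depends on the degree bound only through $\kappa_i$.

\begin{lemma}\label{lem:lip}
If $X,Y\in\K(D_i)$, then $\|F(X)-F(Y)\|\le7\kappa_i\|X-Y\|$.
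\end{lemma}

\begin{proof}
Drop the index $i$. We use two classical inequalities~\cite[Section 5.5]{HJ}. First, if the rows of $M$ have norm at most $r$ and the columns of $Q$ have norm at most $s$, then
\begin{equation}\label{eq:rc}
\|M\circ Q\|\le rs .
\end{equation}
Indeed $|\sum_vM_{uv}Q_{uv}x_v|^2\le r^2\sum_vQ_{uv}^2x_v^2$, and we sum over $u$. Second, for every $M$ and every $X\in\K(D)$,
\begin{equation}\label{eq:schur}
\|M\circ X^2\|\le D\|M\| .
\end{equation}
Indeed $x^T(M\circ X^2)y=\sum_w(Xe_w\circ x)^TM(Xe_w\circ y)$, and Cauchy--Schwarz bounds this by $D\|M\|\|x\|\|y\|$.

Let $E=X-Y$ and $R=X^2-Y^2=XE+EY$. Then $\|R\|\le2D\|E\|$. Removing the diagonal at most doubles the norm, so $\|O\circ R\|\le4D\|E\|$. The rows of $XE$ and the columns of $EY$ have norm at most $\sqrt D\|E\|$, so~\eqref{eq:rc} gives $\|Y\circ R\|\le2D\|E\|$.

By telescoping, $\phi[X^2]-\phi[Y^2]=R\circ Q_\phi$, where
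\[
Q_\phi=\sum_ja_j\sum_{l<j}(X^2)^{\circ l}\circ(Y^2)^{\circ(j-1-l)} ,
\]
and similarly for $\chi$. By~\eqref{eq:schur}, entrywise multiplication by $Q_\phi$ or $Q_\chi$ multiplies norms by at most $\kappa/D$, and entrywise multiplication by $\chi[X^2]$ multiplies them by at most $\kappa$. Finally,
\[
F(X)-F(Y)=(O\circ R)\circ Q_\phi-E\circ\chi[X^2]-(Y\circ R)\circ Q_\chi ,
\]
and the three terms have norm at most $4\kappa\|E\|$, $\kappa\|E\|$ and $2\kappa\|E\|$.
\end{proof}

The lemma applies only inside $\K(D_i)$, which the backward iteration may leave. Projecting the iterate could double its error at every step. We therefore use the projection only to evaluate the drift.

\medskip
\noindent{\sc Network-Rewind}
\begin{algorithmic}[1]
\STATE Let $Z_N=G_N$.
\FOR{$i=N-1$ down to $0$}
\STATE Find $Y_i\in\K(D_i)$ minimizing $\|Y_i-Z_{i+1}\|$ to within an additive $1$.
\STATE Let $Z_i=Z_{i+1}-hF(Y_i)$.
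\ENDFOR
\end{algorithmic}

The minimization is a semidefinite program. The additive slack lets us round its solution down to multiples of $n^{-3}$, so all numbers have polynomial length. The same applies to the next algorithm.

\medskip
\begin{proof} (Theorem~\ref{thm:spectral})
We have $\|\xi_j\|\le2$ and $\E_j\xi_j^2\preceq\E_j(G_{j+1}-G_j)^2$. The last matrix is diagonal, with entries at most $hD_j\kappa_j$ by (c). The martingale bound with $\sigma^2=D_N\tau$ shows that, except with probability $e^{-2L}$,
\[
a:=2+\max_i\Big\|\sum_{j\ge i}\xi_j\Big\|\lesssim L\sqrt\Delta .
\]
Let $x_i=\|Z_i-G_i\|+2$. Since $G_i$ is feasible in line 3 and $\|G_{i+1}-G_i\|\le1$,
\[
\|Y_i-G_i\|\le2\|Z_{i+1}-G_i\|+1\le2x_{i+1}.
\]
By~\eqref{eq:drift}, $Z_i-G_i=\sum_{j\ge i}\xi_j-h\sum_{j\ge i}(F(Y_j)-F(G_j))$. Lemma~\ref{lem:lip} gives $x_i\le a+14h\sum_{j\ge i}\kappa_jx_{j+1}$. Hence $x_i\le ae^{14\tau}$.
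\end{proof}

\subsection{Rewinding the Ties of a Single Node}

Replacing all ties of one node changes a graph by only $O(\sqrt\Delta)$ in spectral norm. Theorem~\ref{thm:spectral} therefore says nothing about a given individual, and cannot by itself yield exact membership. The next theorem covers every node.

\begin{theorem}\label{thm:ego}
Let $\Lambda=e^{c\tau}L^2$. Running {\sc Ego-Rewind} at every node produces, in polynomial time, a matrix $\hat G$ with entries bounded by $2e^\tau$ in absolute value. Let $\mathcal S$ be any family of at most $e^L$ node sets, which may depend on $G_0$ but not on the evolution. Except with probability $e^{-L}$, we have $\|Y_0-G_0\|\le\Lambda\sqrt\Delta$ and
\[
|\hat G(v,S)-G_0(v,S)|\le\Lambda\sqrt{|S|}\qquad\text{for all }v\in V,\ S\in\mathcal S .
\]
\end{theorem}

\begin{proof}
Fix $v$. In this proof, vectors and matrices are restricted to the index set $V\setminus\{v\}$. Let $g_i$ be the indicator vector of the neighbors of $v$ in $G_i$. Then $m_i=G_ig_i$ lists the numbers of mutual friends of $v$ and the other nodes. Column $v$ of~\eqref{eq:drift} reads
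\[
g_{i+1}=g_i+h(\phi[m_i]-g_i\circ\chi[m_i])+\zeta_i ,
\]
where $\zeta_i$ is column $v$ of $\xi_i$. The algorithm reverses this recurrence.

\medskip
\noindent{\sc Ego-Rewind}
\begin{algorithmic}[1]
\STATE Obtain $Y_0,\dots,Y_{N-1}$ from {\sc Network-Rewind}, and let $z_N=g_N$.
\FOR{$i=N-1$ down to $0$}
\STATE Among vectors with entries in $[0,1]$ and sum at most $D_i$, find $y_i$ minimizing $\|Y_i(y_i-z_{i+1})\|$ to within an additive $1$. Let $\hat m_i=Y_iy_i$.
\STATE Let $z_i=z_{i+1}-h(\phi[\hat m_i]-z_{i+1}\circ\chi[\hat m_i])$.
\ENDFOR
\STATE Return $z_0$ as row $v$ of $\hat G$, with $\hat G(v,v)=0$.
\end{algorithmic}

The entries of $\hat m_i$ lie in $[0,D_i]$. By (a), $|z_i(u)|+1\le(1+h\kappa_i)(|z_{i+1}(u)|+1)$, which gives the bound on the entries of $\hat G$. Let $\beta=\max_i\|Y_i-G_i\|$. By Theorem~\ref{thm:spectral}, $\beta\lesssim L\sqrt\Delta$.

\medskip
\noindent{\em Step 1: the error recurrence.} Let $d_i=z_i-g_i$, so that $d_N=0$. Subtracting the two recurrences gives
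\[
d_i=(\one+h\chi[\hat m_i])\circ d_{i+1}+\zeta_i+hr_i ,
\]
where
\[
r_i=\chi[\hat m_i]\circ(g_{i+1}-g_i)+g_i\circ(\chi[\hat m_i]-\chi[m_i])-(\phi[\hat m_i]-\phi[m_i]).
\]
By (a),
\begin{equation}\label{eq:r}
\|r_i\|\le\kappa_i\big(1+2\|\hat m_i-m_i\|/D_i\big).
\end{equation}
Define the entrywise products
\[
\Phi_{ij}=\prod_{i\le l<j}(\one+h\chi[Y_ly_l]),\qquad\tilde\Phi_{ij}=\prod_{i\le l<j}(\one+h\chi[G_ly_l]).
\]
Their entries are at most $e^{\tau_j-\tau_i}$ in absolute value, where $\tau_i=h\sum_{l<i}\kappa_l$. Unrolling the recurrence gives $d_i=\nu_i+s_i$, with
\begin{equation}\label{eq:split}
\nu_i=\sum_{j\ge i}\tilde\Phi_{ij}\circ\zeta_j,\qquad
s_i=\sum_{j\ge i}(\Phi_{ij}-\tilde\Phi_{ij})\circ\zeta_j+h\sum_{j\ge i}\Phi_{ij}\circ r_j .
\end{equation}
We show that $\nu_i$ behaves like independent noise and that $s_i$ is short.

\medskip
\noindent{\em Step 2: the noise.} The sum $\nu_i$ is not a martingale, because the $y_l$ are computed from the final snapshot. We bound it for all choices of the $y_l$ at once, by writing $\tilde\Phi_{ij}(u)$ as an inner product in which only one side involves them. (Uniform bounds for kernel classes are proved in a similar way~\cite{BM}.)

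Write $\chi(m)=\sum_p\chi_pm^p$ and define
\[
\pi(x)=1\oplus\bigoplus_{p\ge0}\mathrm{sgn}(\chi_p)\sqrt{h|\chi_p|}\,x^{\otimes p},\qquad
\pi'(y)=1\oplus\bigoplus_{p\ge0}\sqrt{h|\chi_p|}\,y^{\otimes p}.
\]
Then $\langle\pi(x),\pi'(y)\rangle=1+h\chi(\langle x,y\rangle)$. If $\|x\|^2,\|y\|^2\le D_l$, both vectors have squared norm at most $1+h\kappa_l$.

Let $Q=\bigotimes_{l<N}\pi'(y_l)$. Let $\Psi_{ij}(u)$ be the tensor product whose $l$th factor is $\pi(G_le_u)$ for $i\le l<j$ and is $1\oplus0$ for all other $l<N$. Then
\[
\tilde\Phi_{ij}(u)=\langle\Psi_{ij}(u),Q\rangle,\qquad\|\Psi_{ij}(u)\|\le e^{\tau/2},\qquad\|Q\|\le e^{\tau/2},
\]
and $\Psi_{ij}(u)$ is determined before step $j$. So for any matrix $R$ determined by $G_0,\dots,G_i$,
\[
\|R\nu_i\|\le e^{\tau/2}\Big\|\sum_{j\ge i}X_j\Big\|,\qquad X_j=\sum_u\zeta_j(u)\,Re_u\otimes\Psi_{ij}(u),
\]
and the $X_j$ are martingale differences in a Hilbert space. At most one pair changes in a step, so
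\[
\|X_j\|\le2e^{\tau/2}\max_u\|Re_u\|,\qquad
\E_j\|X_j\|^2\le e^\tau\sum_u\Pr[uv\text{ changes}\mid G_j]\,\|Re_u\|^2 .
\]
Apply the martingale bound with $x=10L$. Use (c) when $R$ is the identity or $G_{i-1}$, and use (b) when $i=0$ and $R=\one_S^T$. This gives
\begin{equation}\label{eq:noise}
\|\nu_i\|\lesssim L\sqrt\Delta,\qquad\|G_{i-1}\nu_i\|\lesssim L\Delta,\qquad|\one_S^T\nu_0|\lesssim L\sqrt{|S|}.
\end{equation}
By (b) and the same bound, each pair changes $O(\tau+L)$ times, and therefore $\sum_j|\zeta_j(u)|\lesssim L$ for each $u$. There are at most $e^{5L}$ of these events over all $v,u,i$ and $S\in\mathcal S$. Except with probability $e^{-L}$, they all hold together with Theorem~\ref{thm:spectral}. The rest of the proof is deterministic.

\medskip
\noindent{\em Step 3: the remainder.} Replacing the factors one at a time and using (a), we get $|\Phi_{ij}(u)-\tilde\Phi_{ij}(u)|\le e^\tau b(u)$ for all $i,j$, where
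\[
b(u)=h\sum_l\frac{\kappa_l}{D_l}\,\big|((Y_l-G_l)y_l)(u)\big| .
\]
Since $\|y_l\|\le\sqrt{D_l}$, we have $\|b\|\le\tau\beta/\sqrt\Delta\lesssim L$. So the first sum in $s_i$ has norm $\lesssim L^2$.

For the second sum, note that $g_i$ is feasible in line 3. Hence
\[
\|\hat m_i-m_i\|\le\|Y_i(y_i-g_i)\|+\beta\sqrt{D_i}\le2\|Y_i(z_{i+1}-g_i)\|+1+\beta\sqrt{D_i}.
\]
Also $z_{i+1}-g_i=\nu_{i+1}+s_{i+1}+(g_{i+1}-g_i)$, so
\[
\|Y_i(z_{i+1}-g_i)\|\le\|G_i\nu_{i+1}\|+\beta\|\nu_{i+1}\|+D_i(\|s_{i+1}\|+1).
\]
With~\eqref{eq:r},~\eqref{eq:noise} and $D_i\ge\Delta$, these give $\|r_i\|\le\kappa_i(e^{O(\tau)}L^2+4\|s_{i+1}\|)$. Substituting in~\eqref{eq:split},
\[
e^{\tau_i}\|s_i\|\le e^{O(\tau)}L^2+4h\sum_{j\ge i}\kappa_j\,e^{\tau_{j+1}}\|s_{j+1}\| .
\]
Gr\"onwall's inequality yields $\|s_0\|\lesssim L^2$. Finally, $|\one_S^Td_0|\le|\one_S^T\nu_0|+\sqrt{|S|}\,\|s_0\|\lesssim L^2\sqrt{|S|}$.
\end{proof}

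\subsection{Recovering the Communities}

\begin{theorem}\label{thm:comm}
Suppose $\Delta\ge c_1e^{c\tau}\ln^6(nN)$. After rewinding, {\sc Past-Community-Find} runs in time $n^{O(1/\gamma\epsilon^3)}$ times a polynomial in the input length and $N$. Except with probability $1/n$, it outputs every $(\theta,\epsilon)$-community of $G_0$ of size at least $\gamma\Delta$, and every set that it outputs is a $(\theta,\epsilon/2)$-community of $G_0$.
\end{theorem}

We use $Y_0$ to find each community approximately and $\hat G$ to correct the errors. Let $t=\lceil128/\gamma\epsilon^3\rceil$. For a matrix $B$, a size $k$ and a $t$-tuple of nodes $U$, define
\[
T=\{v:B(v,U)\ge\theta t\},\qquad C_B(U,k)=\{v:B(v,T)\ge\theta k\},
\]
where $U$ is counted with multiplicity.

\begin{lemma}\label{lem:list}
Let $P,B\in\K(\Delta)$, $k\ge\gamma\Delta$ and $\|B-P\|\le\epsilon^2k/16$. Suppose a set $C$ of size $k$ satisfies the $(\theta,\epsilon/2)$-condition for $P$ at all but $x\le\epsilon k/16$ nodes. Then some $U$ has
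\[
|C_B(U,k)\sd C|\le x+32\|B-P\|^2/(\epsilon^2k).
\]
\end{lemma}

\begin{proof}
Let $U$ consist of $t$ independent random members of $C$, and let $f(v)=B(v,U)/t$. Adding variance and squared bias,
\[
\E\|f-P\one_C/k\|^2\le\Delta/t+\|B-P\|^2/k\le\epsilon^3k/64 .
\]
Fix $U$ attaining this bound. Each non-exceptional node of $T\sd C$ contributes at least $\epsilon^2/4$, so $|T\sd C|\le\epsilon k/8$. Thus $|P(v,T)-P(v,C)|\le\epsilon k/8$ for all $v$. Each non-exceptional node of $C_B(U,k)\sd C$ must then have $|B(v,T)-P(v,T)|\ge\epsilon k/4$. The claim follows from $\|(B-P)\one_T\|^2\le2k\|B-P\|^2$.
\end{proof}

Taking $B=P$ shows that every community of size $k\ge\gamma\Delta$ has the form $C_P(U,k)$. In particular there are at most $n^{t+1}$ such communities.

\medskip
\begin{proof} (Theorem~\ref{thm:comm})
Let $L=(t+1)\ln(nN)$, let $\Lambda$ be as in Theorem~\ref{thm:ego}, and let $\omega=32\Lambda^2/\gamma\epsilon^2$.

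\medskip
\noindent{\sc Past-Community-Find}
\begin{algorithmic}[1]
\FORALL{integers $k$ with $\gamma\Delta\le k\le n$ and $t$-tuples $U$}
\STATE Let $C'=C_{Y_0}(U,k)$ and $C''=\{v:\hat G(v,C')\ge\theta k\}$.
\STATE Output $C''$ if it has size $k$ and satisfies the $(\theta,3\epsilon/4)$-condition for $\hat G$ at all nodes and for $Y_0$ at all but $\omega$ nodes.
\ENDFOR
\end{algorithmic}

Apply Theorem~\ref{thm:ego} to the family $\mathcal S$ of all sets $C_{G_0}(U,k)$, which depends only on $G_0$. The hypothesis makes $\gamma\Delta/\Lambda^3$ as large a constant as we wish. So for every $k\ge\gamma\Delta$,
\[
\Lambda\sqrt\Delta\le\epsilon^2k/16,\qquad2\omega\le\epsilon k/16,\qquad\Lambda\sqrt{2k}+2\omega(\Lambda+1)\le\epsilon k/4 .
\]
Two statements follow.
\begin{itemize}
\item[(i)] If $|S|=k$, then $|Y_0(v,S)-G_0(v,S)|\le\epsilon k/4$ for all but $\omega$ nodes $v$. This is because $\|(Y_0-G_0)\one_S\|^2\le\Lambda^2k^2/\gamma$.
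\item[(ii)] If $S$ differs in at most $2\omega$ nodes from a member of $\mathcal S$ of size at most $2k$, then $|\hat G(v,S)-G_0(v,S)|\le\epsilon k/4$ for all $v$. This is because the entries of $\hat G$ are bounded by $\Lambda$.
\end{itemize}

Let $C$ be a $(\theta,\epsilon)$-community of $G_0$ of size $k\ge\gamma\Delta$. Then $C\in\mathcal S$, and Lemma~\ref{lem:list} gives a tuple $U$ with $|C'\sd C|\le\omega$. By (ii), $|\hat G(v,C')-G_0(v,C)|<\epsilon k$ for all $v$, so $C''=C$. By (i) and (ii), this set passes the tests.

Conversely, suppose $C''$ is output. By (i), it satisfies the $(\theta,\epsilon/2)$-condition for $G_0$ at all but $2\omega$ nodes. By Lemma~\ref{lem:list} with $B=P=G_0$, it is within $2\omega$ nodes of a member of $\mathcal S$. So (ii) applies to $C''$, although $C''$ depends on the snapshot. The test with $\hat G$ now gives the $(\theta,\epsilon/2)$-condition for $G_0$ at every node.
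\end{proof}

For pure closure we need no assumption on the intermediate degrees. The next corollary covers a period in which the degree bound grows by a factor of order $K$, where $K$ may be a small power of the initial degree.

\begin{corollary}\label{cor:pure}
Let $K\ge1$, and let $G_0$ be any graph with degrees at most $\Delta_0$, where $\Delta_0\ge c_1K^c\ln^6n$. Run pure triadic closure for a known number $N\le(1-1/K)\,n\binom n2/\Delta_0$ of steps. With probability at least $1-2/n$, the conclusion of Theorem~\ref{thm:comm} holds for the communities of size at least $\gamma\Delta_0$.
\end{corollary}

\begin{proof}
Let $\Delta=(1+\frac1{2K})\Delta_0$, $D(s)=\Delta/(1-\Delta s)$ and $D_i=D(ih/n)$. Then $D_N\le2K\Delta$ and $\kappa_i=2D_i/n$. Comparing the sum with an integral gives $h\sum_{i<N}\kappa_i\le2\ln(2K)$, which we take as $\tau$.

While the bounds hold, a given node gains a tie in step $i$ with probability at most $(h/n)D_i^2$. This is at most $D_{i+1}-D_i$, since $D'=D^2$ and $D$ is convex. By the martingale bound, with probability at least $1-1/n$, no node's gain ever exceeds the sum of these probabilities by more than $O(\sqrt{K\Delta\ln n}+\ln n)\le\Delta-\Delta_0$. By induction, all degrees in $G_i$ are then at most $\Delta+(D_i-D_0)=D_i$. Apply Theorem~\ref{thm:comm} with $\gamma/2$ in place of $\gamma$.
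\end{proof}

\section{When Closure Happens in a Single Round}
\label{sec:twostep}

We turn to the two-step model of~\cite{AGSS}.

\medskip
{\em Assumption: $G_0$ is any graph with degrees at most $\Delta$. The observed graph $G$ is obtained by joining each pair at distance two in $G_0$, independently, with a known constant probability $q<1$.}
\medskip

We look for communities whose members are pairwise within distance two in $G_0$. This holds with high probability for the dense communities of~\cite{AGSS}. Put $\theta'=q+(1-q)\theta$ and $\delta=(1-q)\epsilon/2$, and note that $\theta'\ge q+2\delta$.

\begin{theorem}\label{thm:twostep}
Suppose $\Delta\ge c_1\ln n$. {\sc Two-Step-Community-Find} runs in time $n^{c_1}$ and outputs only $(\theta',\delta)$-communities of $G$. With probability at least $1-1/n$, it outputs every $(\theta,\epsilon)$-community of $G_0$ of size at least $\gamma\Delta$ whose members are pairwise within distance two.
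\end{theorem}

In this model the gap survives, but a community of size $k$ is hidden in a neighborhood of size $O(k^2)$. A constant number of guessed members shrinks this to a small constant times $k^2$. The fluctuation of the closure edges then has norm much less than $k$, and a convex program can separate it from a graph of degree $\Delta$.

\medskip
\begin{proof}
Let $\eta=\delta^2/100$, and let $t$ be a sufficiently large constant depending on $\gamma$ and $\delta$.

\medskip
\noindent{\sc Two-Step-Community-Find}
\begin{algorithmic}[1]
\FORALL{integers $k$ with $\gamma\Delta\le k\le n$ and $t$-tuples $U_1,U_2,U_3$}
\STATE Let $W=\{v\notin U_1:G(v,U_1)\ge\theta't\}$.
\STATE On the index set $W$, find $B\in\K(\Delta)$ and a symmetric $R$ with $G\le q+B+R$ entrywise, minimizing $\|R\|$ to within $\eta k$. Extend $B$ by zeros.
\STATE Let $S=\{v:B(v,U_2)\ge\delta t/2\}$ and $T=\{v\in S:G(v,U_3)\ge\theta't\}$.
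\STATE Output $\{v:G(v,T)\ge\theta'k\}$ if it is a $(\theta',\delta)$-community of $G$ of size $k$.
\ENDFOR
\end{algorithmic}

Fix a community $C$ as in the theorem, of size $k$, and let $\bar G=\E G$. We show that $C$ is output except with probability $ne^{-\Omega(k)}$. This suffices, since there are only polynomially many communities by Lemma~\ref{lem:list}.

Members have $\bar G(v,C)\ge(\theta'+2\delta)k-1$, and outsiders have $\bar G(v,C)\le(\theta'-2\delta)k$. By Hoeffding's inequality, $C$ is a $(\theta',\delta)$-community of $G$ with the required probability.

{\em The set $W$.} Averaging over $t$-subsets of $C$, we can fix $U_1$, independently of $G$, so that all but $e^{-\delta^2t/2}k$ members have $\bar G(v,U_1)\ge(\theta'+\delta)t$. Then $\E|C\setminus W|\le t+2e^{-\delta^2t/2}k$.

A node with no $G_0$-neighbor in $U_1$ can enter $W$ only if it is at distance two from $U_1$, and then with probability at most $e^{-8\delta^2t}$. So $\E|W|\le t\Delta+t\Delta^2e^{-8\delta^2t}$. Distinct nodes enter $W$ independently. For large $t$, Chernoff bounds therefore give $|C\setminus W|\le\eta k$ and make $|W|/k^2$ as small a constant as we wish.

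The pairs inside $W$ are independent of the pairs that determine $W$. A symmetric $m\times m$ matrix with independent centered entries in $[-1,1]$ has norm $O(\sqrt m+s)$ except with probability $4e^{-s^2}$~\cite[Corollary 4.4.8]{Vershynin}. Hence $G-\bar G$ has norm at most $\eta k$ on $W$. Since $\bar G\le q+G_0$, the choice $B=G_0$, $R=G-\bar G$ is feasible in line 3. The solution found thus has $\|R\|\le2\eta k$. From here on $G$ is fixed.

{\em The set $S$.} Let $C_0=C\cap W$. Each $v\in C_0$ has
\[
B(v,C_0)\ge G(v,C_0)-qk-R(v,C_0)\ge2\delta k-R(v,C_0).
\]
So all but $4\eta^2k/\delta^2$ nodes of $C_0$ have $B(v,C_0)\ge\delta k$. Draw $U_2$ at random from $C_0$. The average of the corresponding columns of $B$ has total variance at most $\Delta/t$. Hence some $U_2$ gives
\[
|C\setminus S|\le\eta k+4\eta^2k/\delta^2+4\Delta/(\delta^2t)\le\delta k/4 .
\]
Moreover $|S|\le2\Delta/\delta$, because the columns of $B$ sum to at most $\Delta$.

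{\em The set $T$.} Draw $U_3$ at random from $C$. Each node of $S$ is misclassified with probability at most $e^{-2\delta^2t}$. As $|S|=O(k)$, some $U_3$ gives $|T\sd C|\le\delta k/2$. Then $|G(v,T)-G(v,C)|\le\delta k/2$ for every $v$, and line 5 outputs exactly $C$.
\end{proof}

\section{Relaxing the Assumptions}
\label{sec:relax}

\subsection{Longer Evolution}

When $\Delta=n^{\Omega(1)}$ and $N=\mathrm{poly}(n)$, Theorem~\ref{thm:comm} tolerates turnover up to a small constant times $\ln\Delta$. Only the constant can be improved.

\begin{theorem}\label{thm:lost}
There is a distribution of initial graphs, each having two $(3/4,1/5)$-communities of size $2\Delta/3$, with the following property. After pure triadic closure with $h\sum_i\kappa_i\ge18\ln\Delta$, any algorithm that outputs polynomially many sets includes one of these communities with probability $o(1)$.
\end{theorem}

\begin{proof}
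Take two cliques of size $k$ that share $k/2$ nodes, and label the $n=3k/2$ nodes at random. Let $D_i=\Delta=n$, so that $\kappa_i=2$ and $hN\ge9\ln n$. Each non-edge has at least $n/3$ common neighbors at all times. It is still absent at the end with probability at most $e^{-hN/3}\le n^{-3}$. So $G_N$ is complete with probability at least $1-1/n$, whatever the labels. The list produced on the complete graph is independent of the labels, and each clique is uniform among $2^{\Omega(n)}$ sets.
\end{proof}

\subsection{Longer Range}

\begin{theorem}\label{thm:three}
Suppose Theorem~\ref{thm:twostep} remained true for $q=1/2$ when all pairs at distance two or three are eligible to be joined. Then a planted clique of size $n^{0.4}$ in $G(n,1/2)$ could be found in polynomial time with high probability.
\end{theorem}

\begin{proof}
Let $k=n^{0.4}$. Given a planted clique instance, add to it an independent random graph $H\sim G(n,k/n)$. Let $G_0$ be the union of $H$ and the planted clique. With high probability, $G_0$ has degrees at most $3k$ and the clique is a $(1/2,1/4)$-community of $G_0$. Also $H$ has diameter at most three with high probability, since $k^3/n\gg\log n$~\cite{Bollobas}. Given such a $G_0$, every remaining pair is eligible and is present independently with probability $1/2$. The graph is thus a valid input, and we search the output list for a $k$-clique of the original instance.
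\end{proof}

\subsection{Communities of Very Different Sizes}

The error in Theorem~\ref{thm:ego} depends on $|S|$ and not on $\Delta$. At bounded turnover we can therefore drop the share assumption, at the price of quasi-polynomial time, as in the static case.

Consider any family of polynomially many $(\theta,\epsilon)$-communities of $G_0$, each of size at least $4\Lambda^2/\epsilon^2$, where $L=O(\ln(nN))$. With high probability each is a $(\theta,\epsilon/2)$-community of $\hat G$. The entries of $\hat G$ are bounded by $2e^\tau$. By Hoeffding's inequality, each community then has a tuple $U$ of $O(e^{2\tau}\ln n/\epsilon^2)$ members for which it equals $\{v:\hat G(v,U)\ge\theta|U|\}$. Enumerating all such tuples gives a list that contains the whole family.

\section{Sparser Communities}
\label{sec:sparse}

The spectral estimate also applies when a member knows only a small fraction of her community. We model this by thinning a dense community structure. Let $P\in\K(\Delta_P)$ be arbitrary, and let $G_0$ contain each pair $uv$ independently with probability $pP(u,v)$, where $p\le1$ and $\Delta_P$ are known. The sparse model of~\cite{AGSS} is the case in which $P$ is a union of $k$-cliques with small intersections and $p$ has order $k^{-1/2}$. Here we obtain approximate recovery only. At bounded turnover and $N=\mathrm{poly}(n)$, it holds down to polylogarithmic degree.

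\begin{theorem}\label{thm:sparse}
Let this $G_0$ evolve under Assumptions 1 and 2 with $\Delta=2p\Delta_P$. Let $\Lambda=e^{c\tau}\ln^2(nN)$ and suppose $\Delta\ge c_1\Lambda^2$. In polynomial time we can compute a list of sets such that, except with probability $2/n$, every $(\theta,\epsilon)$-community $C$ of $P$ of size at least $\gamma\Delta_P$ differs from some listed set in at most $c_1\Lambda^2|C|/\Delta$ nodes.
\end{theorem}

\begin{proof}
The martingale bound, applied to the independent edges, gives $\|G_0-pP\|=O(\sqrt{\Delta\ln n})$. By Theorem~\ref{thm:spectral}, $\|Y_0/p-P\|=O(\Lambda\Delta_P/\sqrt\Delta)$. Let $B$ be a nearest point of $\K(\Delta_P)$ to $Y_0/p$, up to an additive $1$. Then $\|B-P\|=O(\Lambda k/(\gamma\sqrt\Delta))$ for every $k\ge\gamma\Delta_P$. List all sets $C_B(U,k)$, and apply Lemma~\ref{lem:list} with degree bound $\Delta_P$ and $x=0$.
\end{proof}

\section{Conclusion}

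For known polynomial rules driven by mutual friends, and turnover up to a small multiple of $\log\Delta$, one snapshot determines the large communities that had a gap at the start, and they can be computed efficiently. Algorithms for communities can therefore rest on assumptions about the network's past that no longer hold in the data.

Several questions remain. We have not determined the best constant in the turnover threshold, and Theorem~\ref{thm:sparse} does not give exact recovery. Our proofs use the polynomial form of the rates, both in Lemma~\ref{lem:lip} and in the tensor argument, and we do not know whether Lipschitz rates suffice. It would also be useful to allow rates that vary from person to person, and to learn the rates from a second snapshot.

\end{document}
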